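\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\dist}{\operatorname{dist}}

\title{Moment Matching for Linear Hybrid Systems\\ that Trigger Their Own Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study moment matching for linear hybrid systems whose jumps are triggered by their own state. The hybrid time domain is then part of the response, and one signal generator can sustain uncountably many steady states, including chaotic ones. We assume that the generator is observable and norm preserving, that the time between jumps stays in a compact interval, and that the system is exponentially stable uniformly over such time domains. If the steady-state jump times have bounded sensitivity to the past, as happens when the guard is crossed transversally, we construct a time-invariant model that generates its own jumps and has exactly the steady-state time domains and outputs of the system. Its steady-state set is globally asymptotically stable. Its order is logarithmic in the sensitivity and does not otherwise depend on the order of the system. The model has affine flow and jump maps, closed flow and jump sets, and a continuous output map. For a constant input, a fixed decay rate and jump laws with two branches, the order is optimal up to an additive constant. The output map cannot in general be smooth. A weaker result, without stability, is given for grazing jumps.
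\end{abstract}

\section{Introduction}

In most physical \textit{hybrid systems} it is the state that decides when a jump occurs: a body reaches an obstacle, a comparator trips, a neuron fires~\cite{GST}. Such systems can be very complicated even when their flow and jump maps are linear and stable, because the state determines the jump times and the jump times in turn determine the state.

Model reduction theory has mostly treated the case in which this loop is open. Balanced truncation~\cite{Gosea} and the matching of Markov parameters~\cite{Bastug} have been developed for externally imposed events. The steady-state notion of moment of~\cite{Astolfi} has been extended to periodic jumps in~\cite{GalSas} and to aperiodic jumps in~\cite{ScaAst}. The most complete treatment is that of Niu, Scarciotti and Astolfi~\cite{NSA}, who match moments along a given time domain. In their state-dependent example the jumps are triggered by the signal generator. The reduced model receives these jumps from outside, and its output matrix is obtained by solving an $n\times\nu$ hybrid Sylvester equation along them, where $n$ and $\nu$ are the orders of the system and of the generator. Less is known when the loop is closed. The methods of~\cite{PapPra,HALO} are approximate, while the exact reduction of Burden, Revzen and Sastry~\cite{BRS} is local to one periodic orbit and relies on a rank deficiency of the Poincar\'e map.

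This paper solves the moment matching problem for the direct interconnection with the loop closed. The model has to produce the jumps by itself, reproduce every steady state of the system, and have no other. Under the hypotheses listed in the abstract (Assumptions~\ref{a:gen}--\ref{a:sens}), we show that there is such a model of order at most
\begin{equation}\label{e:order}
4\nu+2+2\,\frac{\log\big(q(\gamma+2)\big)}{\log(1/\rho)},
\end{equation}
and that its steady-state set is globally asymptotically stable. Here $\rho<1$ exceeds the contraction factor per jump of the linear dynamics, $q$ is the local number of branches of the jump law, and $\gamma$ is the sensitivity of a jump time to the past. For a transversal guard $q=1$, and $\gamma$ is bounded in terms of matrix norms and the crossing speed. The order $n$ does not appear in~\eqref{e:order}, and no spectral gap, rank deficiency, periodicity or hyperbolicity is required. The model consists of an estimator of the generator and a bank of first-order filters, which evaluate the Laplace transform of the past jumps at finitely many points. For $\nu=1$, $q=2$ and fixed $\rho$, we prove that~\eqref{e:order} is optimal up to an additive constant; for $q=1$ a factor two remains. We also prove that models with a smooth output map may need order $n-3$, even when~\eqref{e:order} is bounded.

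The proofs adapt several known ideas. Covering a contraction with a low-rank perturbation is a classical way to bound the dimension of an attractor~\cite{Mane,EFNT}, and we organise it as a coding scheme, as in data-rate theorems~\cite{NFZE}. Generic embeddings of attractors go back to~\cite{Mane}; they were obtained from interspike intervals in~\cite{Sauer} and from linear filters in~\cite{GHO}. Our splitting of zeros by multiplicity follows Coron's lemma, as used in~\cite{AndPra}. An embedded attractor need not attract in the embedding space, see~\cite{RobSan}. We overcome this by a jump rule in the spirit of minimum-energy estimation~\cite{Mortensen}. The lower bound uses the van Kampen--Flores argument~\cite{Matousek}.

Section~\ref{s:prelim} recalls the hybrid moment and states the problem. Section~\ref{s:steady} describes the steady states and bounds their dimension, and Section~\ref{s:rom} constructs the model. Section~\ref{s:graze} deals with grazing and Section~\ref{s:lower} with lower bounds. An example and some concluding remarks are given in Sections~\ref{s:ex} and~\ref{s:concl}.

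\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. A hybrid time domain has jump instants $t_j$ and \textit{dwell times} $\delta_j=t_{j+1}-t_j$. For a signal $x$ on it, $x_j=x(t_j,j)$ is the value just after the $j$-th jump. The upper box dimension and the Hausdorff dimension are $\dim_B$ and $\dim_H$. We use the following facts~\cite{Falconer}: $\dim_H\le\dim_B$; $\dim_B$ is subadditive on products; $\dim_H$ is stable under countable unions and is not increased by Lipschitz maps; a subset of $\R^r$ with $\dim_H<r$ has measure zero.

\section{Preliminaries and problem formulation}\label{s:prelim}

\subsection{Review of the Hybrid Moment}

Consider the system and the signal generator
\begin{align}
\dot x&=A_cx+B_cu_c, & x^+&=A_dx+B_du_d, & y&=Cx,\label{e:sys}\\
\dot\omega&=S\omega, & \omega^+&=J\omega, & u_c&=L_c\omega,\quad u_d=L_d\omega,\label{e:gen}
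\end{align}
with $x\in\R^n$ and $\omega\in\R^\nu$, which jump together. Fix $\I=[\underline\delta,\bar\delta]$ with $0<\underline\delta<\bar\delta$. A time domain is \textit{admissible} if it is infinite in both directions and all its dwell times belong to $\I$.

\begin{assumption}\label{a:gen}
$S$ is skew-symmetric, $J$ is orthogonal, and $(S,L_c)$ is observable. The state $\omega$ belongs to a non-empty compact set $\W$ such that $e^{St}\W=J\W=\W$ for all $t$.
\end{assumption}

\begin{assumption}\label{a:stab}
There exist a norm $\|\cdot\|$ on $\R^n$ and $\rho_0<1$ such that $\|A_de^{A_c\delta}\|\le\rho_0$ for all $\delta\in\I$.
\end{assumption}

Assumption~\ref{a:stab} is exponential stability of~\eqref{e:sys}, uniformly over admissible domains. In~\cite{NSA}, boundedness of the generator and stability are needed on one domain only. We need them on all admissible domains, since the domain is not known in advance.

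A \textit{history} is a sequence $\h=(h_1,h_2,\dots)\in\I^{\mathbb N}$ of past dwell times, the most recent first. We write $\delta\h=(\delta,h_1,h_2,\dots)$. On an admissible domain, the history at the $j$-th jump is $\h_j=(\delta_{j-1},\delta_{j-2},\dots)$. The hybrid Sylvester equation of~\cite{NSA} can be written for all domains at once as
\begin{equation}\label{e:Pi}
\begin{aligned}
\partial_\tau\Pi(\tau,\h)&=A_c\Pi(\tau,\h)-\Pi(\tau,\h)S+B_cL_c,\qquad \tau\in[0,\bar\delta],\\
\Pi(0,\delta\h)J&=A_d\Pi(\delta,\h)+B_dL_d .
\end{aligned}
\end{equation}
Set $E(\delta)=Je^{S\delta}$, which is orthogonal. The map that takes $\Pi(0,\h)$ to $\Pi(0,\delta\h)$ is affine, with linear part $P\mapsto A_de^{A_c\delta}PE(\delta)^{-1}$. It is a $\rho_0$-contraction, so~\eqref{e:Pi} has a unique bounded solution. As in~\cite{NSA}, on an admissible domain the unique bounded solution of~\eqref{e:sys} is
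\begin{equation}\label{e:xss}
x(t,j)=\Pi(t-t_j,\h_j)\,\omega(t,j),
\end{equation}
and all other solutions converge to it. The function $C\Pi$ is the \textit{moment}.

Let $\X=\W\times\I^{\mathbb N}$. For $p=(\omega,\h)\in\X$ and $\delta\in\I$, define the forward and backward shifts
\[
\delta p=(E(\delta)\omega,\,\delta\h),\qquad \sigma p=\big(E(h_1)^{-1}\omega,\,(h_2,h_3,\dots)\big),
\]
so that $\sigma(\delta p)=p$. Fix $\rho\in(\rho_0,1)$, and $\beta>0$ such that $\beta|S\omega|\le1-\rho$ on $\W$. The space $\X$ is compact in the metric
\[
D(p,p')=\max\Big\{\beta|\omega-\omega'|,\ \sup_{k\ge1}\rho^k|h_k-h_k'|\Big\}.
\]
By the choice of $\beta$, for $\omega,\omega'\in\W$,
\begin{equation}\label{e:E}
\beta\,|E(\delta)^{-1}\omega-E(\delta')^{-1}\omega'|\le\beta|\omega-\omega'|+(1-\rho)|\delta-\delta'| .
\end{equation}
Since $|h_1-h_1'|\le D(p,p')/\rho$, it follows that $\sigma$ is Lipschitz with constant $1/\rho$.

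Finally, let $M$ be a common bound on the induced norms of $A_d$, $e^{A_c\tau}$, $\Pi$ and $\partial_\tau\Pi$. It can be expressed through $\rho_0$, $\bar\delta$ and the norms of the matrices in~\eqref{e:sys}--\eqref{e:gen}. By~\eqref{e:Pi},
\[
\|\Pi(0,\delta\h)-\Pi(0,\delta'\h')\|\le\rho_0\|\Pi(0,\h)-\Pi(0,\h')\|+M^2|\delta-\delta'| .
\]
Iterating this inequality and using $\sum_{k\ge1}\rho_0^{k-1}\rho^{-k}=1/(\rho-\rho_0)$ gives
\begin{equation}\label{e:PiLip}
\|\Pi(\tau,\h)-\Pi(\tau,\h')\|\le\frac{M^3}{\rho-\rho_0}\,D(p,p').
\end{equation}

\subsection{Problem Formulation}

We now let the interconnection~\eqref{e:sys}--\eqref{e:gen} choose its own time domain. It may flow when $(x,\omega)\in\mathcal S_c$ and may jump when $(x,\omega)\in\mathcal S_d$, where $\mathcal S_c$ and $\mathcal S_d$ are closed sets~\cite{GST}. Let $\mathcal T(x,\omega)$ be the set of $\delta\ge0$ such that the flow from $(x,\omega)$ is in $\mathcal S_c$ on $(0,\delta)$ and in $\mathcal S_d$ at time $\delta$. The map $\mathcal T$ has closed graph. Hence so has the \textit{jump law}
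\[
T(p)=\mathcal T\big(\Pi(0,\h)\omega,\ \omega\big),\qquad p=(\omega,\h)\in\X .
\]
The next assumption plays the role of the dwell-time hypothesis of~\cite{NSA}.

\begin{assumption}\label{a:dwell}
For all $p\in\X$, the set $T(p)$ is non-empty and contained in $\I$.
\end{assumption}

In accordance with~\cite{IsiByr}, a \textit{steady-state solution} is a bounded solution, defined on an admissible domain, with $\omega\in\W$. A \textit{model of order $\hat n$} is a system
\begin{equation}\label{e:class}
\begin{aligned}
\dot\xi&=F_c\xi+G_cu_c+f_c, &&\xi\in\hat{\mathcal S}_c,\\
\xi^+&=F_d\xi+G_du_d+f_d, &&\xi\in\hat{\mathcal S}_d,\qquad\qquad \psi=\Psi(\xi),
\end{aligned}
\end{equation}
with $\xi\in\R^{\hat n}$ and constant coefficients, such that $(F_c,F_d)$ is exponentially stable uniformly over admissible domains. When the model is driven by~\eqref{e:gen}, the generator jumps with the model. The model \textit{matches} system~\eqref{e:sys} if the steady-state solutions of the two interconnections yield the same set of triples (time domain, $\omega$, output).

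\begin{problem}\label{p:main}\textbf{(Model Reduction with Self-generated Jumps).}
Find a matching model of low order, with closed flow and jump sets and continuous $\Psi$, such that the following holds. From every state in the range of its jump map, all maximal solutions jump infinitely often, with dwell times in $\I$. The set of post-jump steady states is globally asymptotically stable for the resulting jump-to-jump dynamics.
\end{problem}

\section{Steady State of the Direct Interconnection}\label{s:steady}

We begin by identifying the histories that the system can generate. Define
\[
\A=\{p\in\X:\ h_k\in T(\sigma^kp)\ \text{for all }k\ge1\},\qquad
\mathcal G=\{\delta p:\ p\in\X,\ \delta\in T(p)\},
\]
and measure the failure of a history to obey the jump law by the \textit{residual}
\[
\ell(p)=\sup_{k\ge0}\ \rho^k\dist(\sigma^kp,\mathcal G).
\]

\begin{lemma}\label{l:steady}
Suppose Assumptions~\ref{a:gen}--\ref{a:dwell} hold.
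\begin{itemize}
\item[(i)] The function $\ell$ is $1$-Lipschitz, and $\ell(\delta p)=\rho\,\ell(p)$ whenever $\delta\in T(p)$. Its zero set is $\A$, which is non-empty and compact.
\item[(ii)] The steady-state solutions correspond, through~\eqref{e:xss}, to the sequences $p_j=(\omega_j,\h_j)$, $j\in\mathbb Z$, with $p_{j+1}=\delta_jp_j$ and $\delta_j\in T(p_j)$. The terms of these sequences are exactly the points of $\A$.
\item[(iii)] Consider a forward solution with $\omega\in\W$ and infinitely many dwell times, all in $\I$. Extend its domain to an admissible one. Then $\dist(p_j,\A)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each term in the supremum is $1$-Lipschitz, because $\sigma^k$ is $\rho^{-k}$-Lipschitz. If $\delta\in T(p)$, the term $k=0$ of $\ell(\delta p)$ vanishes, and the other terms are those of $\ell(p)$ multiplied by $\rho$. The set $\mathcal G$ is compact, and $\sigma^{k-1}p\in\mathcal G$ if and only if $h_k\in T(\sigma^kp)$. Hence $\A=\ell^{-1}(0)$. By Assumption~\ref{a:dwell} and the identity just proved, the minimum of $\ell$ is zero.

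(ii) A bounded solution on an admissible domain is given by~\eqref{e:xss}. It respects the flow and jump sets if and only if $\delta_j\in T(p_j)$ for all $j$, and in that case $p_j\in\A$. Conversely, a point of $\A$ is continued backward by $\sigma$ and forward by Assumption~\ref{a:dwell}.

(iii) We have $x_j-\Pi(0,\h_j)\omega_j\to0$. If $p_j\to p$ along a subsequence, then along it $p_{j-k}\to\sigma^kp$ and $\delta_{j-k}\to h_k$. Since $\mathcal T$ has closed graph, $h_k\in T(\sigma^kp)$ for all $k\ge1$.
\end{proof}

\begin{definition}\textbf{(Moment with Self-generated Jumps).}
The \textit{moment} of system~\eqref{e:sys} at the generator~\eqref{e:gen} is the set $\A$ together with the restrictions of $T$ and $C\Pi$ to it.
\end{definition}

The size of $\A$ is governed by the following property. Only the behaviour of $T$ on $\A$, at small scales, is involved.

\begin{assumption}\label{a:sens}
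There exist an integer $q\ge1$ and $\gamma\ge0$ such that, for all sufficiently small $\varepsilon$ and every $U\subset\A$ of diameter at most $\varepsilon$, the set $T(U)$ is covered by $q$ intervals of length $\gamma\varepsilon$.
\end{assumption}

We call $\gamma$ the \textit{sensitivity} and $q$ the \textit{number of branches}. Values $q>1$ allow for discontinuous laws. The basic example is a guard which the steady states cross transversally.

\begin{lemma}\label{l:transv}
Suppose Assumptions~\ref{a:gen}--\ref{a:dwell} hold. Let $\mathcal S_c=\{g\le0\}$ and $\mathcal S_d=\{g\ge0\}$, where $g$ is of class $C^1$ and $|g(x,\omega)-g(x',\omega')|\le\|x-x'\|+|\omega-\omega'|$. Suppose that $\dot g\ge v>0$ just before every jump of every steady-state solution. Then Assumption~\ref{a:sens} holds with $q=1$ and
\[
\gamma=\frac2v\left(\frac{M^3\max_{\W}|\omega|}{\rho-\rho_0}+\frac{M+1}{\beta}\right).
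\]
\end{lemma}

\begin{proof}
Let $\Gamma(\tau,p)=g\big(\Pi(\tau,\h)e^{S\tau}\omega,\ e^{S\tau}\omega\big)$. By~\eqref{e:PiLip}, $\Gamma$ is Lipschitz in $p$ with constant $v\gamma/2$. Let $p\in\A$ and $\delta\in T(p)$. This jump belongs to a steady-state solution, so $\Gamma(\delta,p)=0$ and $\partial_\tau\Gamma(\delta,p)\ge v$. The flow therefore leaves $\mathcal S_c$ immediately after $\delta$. Thus $T$ is single-valued on $\A$, and it is continuous there since its graph is compact.

The function $\partial_\tau\Gamma$ is uniformly continuous. Hence, for $p,p'\in\A$ sufficiently close, $\partial_\tau\Gamma(\cdot,p)\ge v/2$ between $T(p)$ and $T(p')$. It follows that
\[
\tfrac v2\,|T(p)-T(p')|\le|\Gamma(T(p'),p)|=|\Gamma(T(p'),p)-\Gamma(T(p'),p')|\le\tfrac{v\gamma}2\,D(p,p').\qedhere
\]
\end{proof}

However large $n$ is, each jump feeds only one real number, its time, back into the linear dynamics. The next result turns this observation into a dimension bound.

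\begin{theorem}\label{t:dim}
Suppose Assumptions~\ref{a:gen}--\ref{a:sens} hold. Then
\[
\dim_B\A\le\nu+\frac{\log\big(q(\gamma+2)\big)}{\log(1/\rho)} .
\]
\end{theorem}

\begin{proof}
Let $b=\bar\delta-\underline\delta$ and fix a history $\h^0$. For each $k$ fix a $(b\rho^k/\beta)$-net $\W_k\subset\W$ with at most $c\rho^{-k\nu}$ points, where $c$ is independent of $k$.

We first assign a code to each $p\in\A$. For $0\le i\le k$ write $p_i=(\omega_i,\h_i)=\sigma^{k-i}p$, so that $p_{i+1}=\delta_ip_i$ with $\delta_i\in T(p_i)$. Let $N_i$ be an integer nearest to $\delta_i/(2b\rho^i)$, and let $\hat\delta_i$ be the point of $\I$ nearest to $2b\rho^iN_i$. Then $|\delta_i-\hat\delta_i|\le b\rho^i$. Choose $\hat\omega_0\in\W_k$ within distance $b\rho^k/\beta$ of
\[
E(\hat\delta_0)^{-1}\cdots E(\hat\delta_{k-1})^{-1}\omega_k .
\]
(Approximating this point, rather than $\omega_0$, prevents the rounding errors from accumulating in the generator.) The code of $p$ is $(\hat\omega_0,N_0,\dots,N_{k-1})$. Define $\hat p_0=(\hat\omega_0,\h^0)$ and $\hat p_{i+1}=\hat\delta_i\hat p_i$. We claim that
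\begin{equation}\label{e:code}
D(p_i,\hat p_i)\le b\rho^i,\qquad 0\le i\le k .
\end{equation}
The $l$-th entries of the two histories differ by at most $b\rho^{i-l}$ if $l\le i$, and by at most $b$ if $l>i$. After weighting by $\rho^l$, both bounds are at most $b\rho^i$. For the generator components, orthogonality gives $\beta|\omega_k-\hat\omega_k|\le b\rho^k$. Backward induction with~\eqref{e:E} then gives
\[
\beta|\omega_i-\hat\omega_i|\le b\rho^{i+1}+(1-\rho)b\rho^i=b\rho^i .
\]
This proves~\eqref{e:code}.

We now count the codes. The set $U_i=\{p'\in\A: D(p',\hat p_i)\le b\rho^i\}$ is determined by $(\hat\omega_0,N_0,\dots,N_{i-1})$. It has diameter at most $2b\rho^i$, and $\delta_i\in T(U_i)$ by~\eqref{e:code}. By Assumption~\ref{a:sens} there is an $i_0$, independent of $k$, such that for $i\ge i_0$ the number $\delta_i/(2b\rho^i)$ lies in one of $q$ intervals of length $\gamma$ determined by $U_i$. Given the preceding entries, $N_i$ thus takes at most $q(\gamma+2)$ values. For $i<i_0$ it takes a bounded number of values. Hence there are at most $c'\rho^{-k\nu}(q(\gamma+2))^k$ codes, with $c'$ independent of $k$. By~\eqref{e:code} with $i=k$, that many balls of radius $b\rho^k$ cover $\A$.
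\end{proof}

\section{Moment Matching with Self-generated Jumps}\label{s:rom}

In this section we first show that the steady-state histories can be stored in a few filter states. We then close the loop around these filters.

Let $s_*=\log(1/\rho)/\underline\delta$. The Laplace transform of the past jumps is
\[
\mathcal L(s,\h)=\sum_{k\ge0}e^{-s(h_1+\dots+h_k)} .
\]
For $\mathbf s=(s_1,\dots,s_r)\in(s_*,\infty)^r$, set $\Lambda=\operatorname{diag}(\mathbf s)$ and $Z(\h)=(\mathcal L(s_i,\h))_{i=1}^r$. Then
\begin{equation}\label{e:Z}
Z(\delta\h)=e^{-\Lambda\delta}Z(\h)+\mathbf 1,\qquad |e^{-\Lambda\delta}z|\le\rho|z|\quad\text{for all }\delta\in\I,\ z\in\R^r .
\end{equation}
In other words, $Z$ is the post-jump steady state of the filter $\dot z=-\Lambda z$, $z^+=z+\mathbf 1$.

\begin{lemma}\label{l:filter}
Let $\mathcal B\subset\X$ be a countable union of sets of upper box dimension at most $d$, and let $r>2d$. Then, for almost every $\mathbf s\in(s_*,\infty)^r$, the map $Z$ is injective on the set of histories of points of $\mathcal B$.
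\end{lemma}

\begin{proof}
For $p,p'\in\X$, the $k$-th partial sums of the two histories are at least $k\underline\delta$ and differ by at most $D(p,p')\rho^{-k}/(1-\rho)$. Therefore, for complex $s$ with $\operatorname{Re}s>s_*$,
\[
|\mathcal L(s,\h)-\mathcal L(s,\h')|\le\frac{|s|}{1-\rho}\,D(p,p')\sum_{k\ge1}\big(e^{-\underline\delta\operatorname{Re}s}/\rho\big)^k ,
\]
and the series converges. Since $\mathcal L$ is analytic in $s$, Cauchy's estimates show that each of its $s$-derivatives is Lipschitz in $p$, locally uniformly in $s$.

Let $\mathcal P$ be the set of pairs $\pi=(p,p')\in\mathcal B\times\mathcal B$ with $\h\ne\h'$, and note that $\dim_H\mathcal P\le2d$. Set $\Delta_\pi(s)=\mathcal L(s,\h)-\mathcal L(s,\h')$. If $k$ is the first index at which the histories differ and, say, $h_k<h_k'$, then $e^{s(h_1+\dots+h_k)}\Delta_\pi(s)\to1$ as $s\to+\infty$. Thus the zeros of $\Delta_\pi$ have finite order.

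For a vector $\mathbf k$ of $r$ positive integers, let $\mathcal N_{\mathbf k}$ be the set of $(\pi,\mathbf s)$ such that, for each $i$, the function $\Delta_\pi$ has a zero of order exactly $k_i$ at $s_i$. Injectivity fails only if $\mathbf s$ is in the projection of some $\mathcal N_{\mathbf k}$. Put $f_i(\pi,s)=\Delta_\pi^{(k_i-1)}(s)$, so that $f_i(\pi,s_i)=0$ on $\mathcal N_{\mathbf k}$. Every point of $\mathcal N_{\mathbf k}$ has a neighbourhood, the product of a ball and $r$ intervals, on which $|\partial_sf_i|\ge c>0$ and $f_i$ is Lipschitz in $\pi$ with some constant $L$. For two points $(\pi,\mathbf s)$ and $(\pi',\mathbf s')$ of $\mathcal N_{\mathbf k}$ in this neighbourhood,
\[
c\,|s_i-s_i'|\le|f_i(\pi,s_i)-f_i(\pi,s_i')|=|f_i(\pi',s_i')-f_i(\pi,s_i')|\le L\dist(\pi,\pi').
\]
Hence, on this part of $\mathcal N_{\mathbf k}$, the vector $\mathbf s$ is a Lipschitz function of $\pi$. Countably many such neighbourhoods cover all the sets $\mathcal N_{\mathbf k}$. The exceptional set of $\mathbf s$ therefore has Hausdorff dimension at most $2d<r$.
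\end{proof}

Fix $\mathbf s$ such that $Z$ is injective on the histories of $\A$. The model has state $\xi=(\zeta,w,z,\tau)\in\R^\nu\times\R^\nu\times\R^r\times\R$ and equations
\begin{equation}\label{e:rom}
\begin{aligned}
\dot\zeta&=(S-KL_c)\zeta+Ku_c, & \dot w&=0, & \dot z&=-\Lambda z, & \dot\tau&=1,\\
\zeta^+&=J\zeta, & w^+&=J\zeta, & z^+&=z+\mathbf 1, & \tau^+&=0,\\
\psi&=H(z,\tau)\,\zeta .
\end{aligned}
\end{equation}
The gain $K$ is such that $e^{(S-KL_c)\delta}$ has Euclidean norm at most $\rho/2$ for all $\delta\in\I$. It exists because an observable pair can be given an arbitrarily small transition matrix after any fixed positive time by output injection (the squashing lemma of~\cite{PaiMor}). The linear part of~\eqref{e:rom} is then exponentially stable, uniformly over admissible domains.

The output matrix is defined by
\begin{equation}\label{e:H}
H\big(e^{-\Lambda\tau}Z(\h),\,\tau\big)=C\Pi(\tau,\h),\qquad(\omega,\h)\in\A,\quad\tau\in[0,\bar\delta].
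\end{equation}
By injectivity and compactness, this is a well-defined continuous function on a compact set. We extend it continuously to $\R^{r+1}$.

It remains to decide when the model jumps. Injectivity determines the next jump on the image of $\A$, but an arbitrary extension of this rule may create additional steady states. We therefore let the model act on the history that best explains its filter state, with a penalty for violating the jump law. For $\omega\in\W$ and $z\in\R^r$, define
\begin{equation}\label{e:V}
V(\omega,z)=\min_{\h\in\I^{\mathbb N}}\big\{\,|z-Z(\h)|+\ell(\omega,\h)\,\big\}.
\end{equation}
Let $\hat T(w,z)$ be the union of the sets $T(\omega^*,\h^*)$, where $\omega^*$ is any point of $\W$ nearest to $w$ and $\h^*$ is any minimiser for $V(\omega^*,z)$. By compactness and continuity, $\hat T$ has closed graph and non-empty values in $\I$. Consequently the sets
\begin{equation}\label{e:sets}
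\hat{\mathcal S}_c=\{0\le\tau\le\max\hat T(w,e^{\Lambda\tau}z)\},\qquad
\hat{\mathcal S}_d=\{\tau\in\hat T(w,e^{\Lambda\tau}z)\}
\end{equation}
are closed.

\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:gen}--\ref{a:dwell} hold, and let $r>2\dim_B\A$ be an integer. Then, for almost every $\mathbf s\in(s_*,\infty)^r$, system~\eqref{e:rom}--\eqref{e:sets} is a model of order $2\nu+r+1$ that solves Problem~\ref{p:main}.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:filter}, the construction applies for almost every $\mathbf s$. The pair $(w,e^{\Lambda\tau}z)$ is constant during flows. Hence, from a state with $\tau=0$, the possible dwell times are exactly the elements of $\hat T(w,z)$. All maximal solutions therefore jump infinitely often, with dwell times in $\I$.

We next construct a Lyapunov function. By Lemma~\ref{l:steady}(i), $V$ is Lipschitz with constant $\beta$ in $\omega$ and constant $1$ in $z$. It is radially unbounded in $z$, and it vanishes exactly at the points $(\omega,Z(\h))$ with $(\omega,\h)\in\A$. Let $\delta\in T(\omega^*,\h^*)\subset\hat T(w,z)$ and $z'=e^{-\Lambda\delta}z+\mathbf 1$. Using $\delta\h^*$ as a candidate in~\eqref{e:V}, together with~\eqref{e:Z} and Lemma~\ref{l:steady}(i), we obtain
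\[
V(E(\delta)\omega^*,z')\le\rho\,|z-Z(\h^*)|+\rho\,\ell(\omega^*,\h^*)=\rho\,V(\omega^*,z).
\]
For any $\omega\in\W$ we have $|\omega^*-\omega|\le2|w-\omega|$. Replacing $\omega^*$ by $\omega$ on both sides gives
\begin{equation}\label{e:dec}
V(E(\delta)\omega,z')\le\rho\,V(\omega,z)+4\beta\,|w-\omega| .
\end{equation}
The error $\zeta-\omega$ flows with matrix $S-KL_c$ and jumps with matrix $J$. Therefore
\[
|w_{j+1}-\omega_{j+1}|=|\zeta_{j+1}-\omega_{j+1}|\le\tfrac\rho2\,|\zeta_j-\omega_j| .
\]
Combining this with~\eqref{e:dec}, the function
\[
W=V(\omega,z)+\frac{4\beta}{\rho}\big(|\zeta-\omega|+|w-\omega|\big)
\]
satisfies
\begin{equation}\label{e:W}
W_{j+1}\le\rho\,W_j
\end{equation}
along every solution. On $\W\times\{\tau=0\}$, the function $W$ is continuous and has compact sublevel sets. Its zero set is
\[
\hat\A=\big\{(\omega,\xi):\ \xi=(\omega,\omega,Z(\h),0),\ (\omega,\h)\in\A\big\}.
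\]
Thus $\hat\A$ is globally asymptotically stable for the jump-to-jump dynamics.

We finally prove matching. Consider a steady-state solution of the model. Since it is bounded, \eqref{e:W} gives $W_j\le\rho^kW_{j-k}\to0$ as $k\to\infty$. Hence $\zeta=\omega$, $w_j=\omega_j$ and $V(\omega_j,z_j)=0$ for all $j$. The minimisers for $V(\omega_j,z_j)$ are then the histories $\h$ with $(\omega_j,\h)\in\A$ and $Z(\h)=z_j$. By injectivity there is exactly one; call the corresponding point $p_j\in\A$. It follows that $\delta_j\in\hat T(\omega_j,z_j)=T(p_j)$. The point $\delta_jp_j$ is in $\A$, its generator component is $\omega_{j+1}$, and by~\eqref{e:Z} its filter value is $z_{j+1}$. By injectivity again, $\delta_jp_j=p_{j+1}$. Lemma~\ref{l:steady}(ii) now provides a steady-state solution of~\eqref{e:sys} with the same domain and the same $\omega$. By~\eqref{e:xss} and~\eqref{e:H}, $\psi=y$.

Conversely, let $(p_j)$ describe a steady-state solution of~\eqref{e:sys}. Since $\hat T(\omega_j,Z(\h_j))=T(p_j)$, the post-jump states $\xi_j=(\omega_j,\omega_j,Z(\h_j),0)$ define a steady-state solution of the model, with the same domain and output. The two directions also show that $\hat\A$ is the set of post-jump steady states of the model.
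\end{proof}

Choosing the least admissible $r$ and applying Theorem~\ref{t:dim} gives the result announced in the introduction.

\begin{corollary}\label{c:main}
Under Assumptions~\ref{a:gen}--\ref{a:sens}, Problem~\ref{p:main} has a solution of order at most~\eqref{e:order}. In particular, this holds for a transversal guard, with $q=1$ and $\gamma$ as in Lemma~\ref{l:transv}.
\end{corollary}

\begin{remark}
The map $(\omega,\h)\mapsto(\omega,\xi)$ is a homeomorphism of $\A$ onto $\hat\A$ that carries $T$ to $\hat T$. All invariant sets and invariant measures of the jump sequence are therefore preserved, including the unstable ones. If $T$ is single-valued on $\A$, then $\hat T$ is single-valued on $\hat\A$. Elsewhere it may be set-valued, and~\eqref{e:W} holds for every choice.
\end{remark}

\begin{remark}
Suppose that~\eqref{e:rom} is made to jump with a solution of~\eqref{e:sys} as in Lemma~\ref{l:steady}(iii). Then $\zeta-\omega\to0$, $z_j-Z(\h_j)\to0$ and $\dist(p_j,\A)\to0$. By uniform continuity on compact sets, $\psi-y\to0$. The model can thus be synchronised with the system from the input and the jump times alone.
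\end{remark}

\begin{remark}
The system enters the model only through the static maps $H$ and $\hat T$, which are determined offline. If $\omega^*$ and $\h^*$ are restricted to finite $\varepsilon$-nets, and one value of $T$ is kept for each pair, the jump rule is read from a finite table. Since $Z$ and $\ell$ are Lipschitz, the proof above then gives $W_{j+1}\le\rho W_j+c\varepsilon$, with $c$ independent of $\varepsilon$. Refining the table brings the post-jump states eventually into any given neighbourhood of $\hat\A$, with no increase of the order.
\end{remark}

\section{The Case of Grazing Jumps}\label{s:graze}

When steady states touch the guard tangentially, the sensitivity may be unbounded. In this section we show that its logarithmic average can take its place, with a weaker conclusion.

For $p\in\A$, let $\gamma(p)$ be the least constant such that
\[
|\delta-\delta'|\le\gamma(p)\,D(p,p')\qquad\text{for all }p'\in\A,\ \delta\in T(p),\ \delta'\in T(p'),
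\]
with $\gamma(p)=\infty$ if there is none. If $\gamma(p)<\infty$, then $T(p)$ is a singleton. For $\kappa>0$, define
\[
\A_\kappa=\Big\{p\in\A:\ \limsup_{k\to\infty}\frac1k\sum_{i=1}^k\log\big(2\gamma(\sigma^ip)+3\big)<\kappa\Big\}.
\]

\begin{theorem}\label{t:graze}
Suppose Assumptions~\ref{a:gen}--\ref{a:dwell} hold, and let $r>2d_\kappa$ be an integer, where
\[
d_\kappa=\nu+\frac{\kappa+1+\log(1+\kappa)}{\log(1/\rho)} .
\]
For almost every $\mathbf s\in(s_*,\infty)^r$, there exist Borel functions $H$ and $\hat T$ for which the model~\eqref{e:rom}, \eqref{e:sets} has the following property. For every steady-state solution of~\eqref{e:sys} with $p_j\in\A_\kappa$ for all $j$, the model started at $(\omega_0,\omega_0,Z(\h_0),0)$ has a unique maximal solution, and this solution has the same jump times and the same output.
\end{theorem}

\begin{proof}
The function $\gamma(\cdot)$ is lower semicontinuous. Indeed, suppose $p_l\to p$, $\gamma(p_l)\le c$ and $T(p_l)=\{\delta_l\}$. Then $\delta_l\to\delta$ for every $\delta\in T(p)$, and the defining inequality passes to the limit. Hence $\A_\kappa$ is the countable union, over rational $\kappa'<\kappa$ and integers $k_0\ge1$, of the compact sets
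\[
\mathcal B=\Big\{p\in\A:\ \prod_{i=1}^k\big(2\gamma(\sigma^ip)+3\big)\le e^{\kappa'k}\ \text{ for all }k\ge k_0\Big\}.
\]

Encode $p\in\mathcal B$, with $k\ge k_0$, as in the proof of Theorem~\ref{t:dim}. Select $\delta_i^*\in T(U_i)$ by a rule that depends only on $U_i$, and let $N_i^*$ be an integer nearest to $\delta_i^*/(2b\rho^i)$. Since $|\delta_i-\delta_i^*|\le2\gamma(p_i)b\rho^i$, the integers $n_i=N_i-N_i^*$ satisfy $|n_i|\le\gamma(p_i)+1$. Thus $\prod_{i=0}^{k-1}(2|n_i|+1)\le e^{\kappa k}$. Moreover, $\hat\omega_0$ and the $n_i$ determine the code recursively. The number of integer sequences satisfying this product bound is at most
\[
e^{(\kappa+1)k}\Big(\sum_{N\in\mathbb Z}(2|N|+1)^{-1-1/\kappa}\Big)^k\le\big(e^{\kappa+1}(1+\kappa)\big)^k,
\]
where the sum has been bounded by $1+\int_1^\infty t^{-1-1/\kappa}dt$. By~\eqref{e:code}, $\dim_B\mathcal B\le d_\kappa$.

By Lemma~\ref{l:filter}, for almost every $\mathbf s$ the map $Z$ is injective on the histories of $\A_\kappa$. These form a $\sigma$-compact set, so the image is Borel and the inverse is a Borel function. Define $H$ by~\eqref{e:H} on $\A_\kappa$, and $\hat T(\omega,Z(\h))=\min T(\omega,\h)$ for $(\omega,\h)\in\A_\kappa$. Extend both functions by constants, the latter by $\bar\delta$. Along a solution as in the statement, $p_j=\sigma p_{j+1}$ with $p_{j+1}\in\A_\kappa$. Hence $\gamma(p_j)<\infty$ and $T(p_j)=\{\delta_j\}$. Induction with~\eqref{e:Z} gives $\xi_j=(\omega_j,\omega_j,Z(\h_j),0)$ for all $j\ge0$, and the claim follows.
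\end{proof}

\begin{remark}
By Birkhoff's theorem, one such model reproduces almost every solution of every ergodic regime $\mu$ on $\A$ with $\int\log(2\gamma+3)\,d\mu<\kappa$. If $\gamma(p)$ is bounded by a negative power of the distance from a singular set, the integral is finite whenever the logarithm of this distance is integrable. This is the usual hypothesis for maps with singularities~\cite{KatStr}. Theorem~\ref{t:graze} makes no claim on stability or on the absence of other steady states.
\end{remark}

\section{Limits of the Reduction}\label{s:lower}

We now show that neither the order nor the regularity of the model can be improved much. In this section the input is constant: $\nu=1$, $S=0$, $J=L_c=L_d=1$ and $\W=\{1\}$. The lower bounds apply to all matching models~\eqref{e:class}, with arbitrary flow and jump sets.

\begin{theorem}\label{t:lower}
Let $\rho\in(0,1)$, and let $m\ge1$ be an integer. There exists a system satisfying Assumptions~\ref{a:gen}--\ref{a:sens} with $q=2$ and $\gamma=\rho^{-m}$ for which every matching model has order at least $2m$. There exists one with $q=1$ and $\gamma=\rho^{-m}$ for which every matching model has order at least $m$.
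\end{theorem}

\begin{proof}
Let $\I=[1,3]$. Denote the components of the state by $x^0,\dots,x^{2m}$, and consider
\[
\dot x^0=u_c,\qquad (x^0)^+=-2u_d,\qquad \dot x^k=0,\qquad (x^k)^+=x^{k-1}\quad(1\le k\le2m),
\]
with any output matrix and with
\[
\mathcal S_c=\{x^0\le|x^m|,\ x^{2m}\ge0\}\cup\{x^0\le-|x^m|\},\qquad
\mathcal S_d=\{|x^0|=|x^m|,\ x^0x^{2m}\ge0\}.
\]
Here $A_c=0$ and $A_d$ is a nilpotent shift, so Assumption~\ref{a:stab} holds with any $\rho_0>0$. The post-jump state~\eqref{e:xss} is $x^0=-2$, $x^k=h_k-2$. Hence $T(p)$ is a non-empty subset of $\{2\pm|h_m-2|\}$, and Assumptions~\ref{a:dwell} and~\ref{a:sens} hold with $q=2$ and $\gamma=\rho^{-m}$.

Write $a_j=\delta_j-2$. The steady states are the sequences in $[-1,1]$ with $|a_j|=|a_{j-m}|$ and $a_ja_{j-2m}\ge0$. Equivalently, they are the $2m$-periodic sequences with $|a_j|=|a_{j-m}|$. Thus $\A$ is homeomorphic to $X^m$, where $X=\{(a,a')\in[-1,1]^2:|a|=|a'|\}$.

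Consider a matching model of order $\hat n$. By uniform exponential stability, its post-jump steady state is given by a uniformly convergent series in the history. This defines a continuous map $\Xi:\A\to\R^{\hat n}$. Suppose $\Xi(p)=\Xi(p')$. Joining the past of the steady-state solution of the model through $p$ to the future of the one through $p'$ gives another steady-state solution of the model. By matching, its dwell times are $2m$-periodic. Hence $p=p'$, and $\Xi$ is injective.

Divide the plane into three sectors of angle $2\pi/3$, and let $e_1=(1,1)$, $e_2=(1,-1)$, $e_3=(-1,1)$. For $v$ in the $l$-th sector with $|v|\le1$, set $\chi(v)=\dist(v,R)\,e_l\in X$, where $R$ is the union of the three boundary rays. The map $\chi$ is continuous. For $v\ne0$, the points $v$ and $-v$ are neither both on $R$ nor in the same sector, so $\chi(v)\ne\chi(-v)$. The map
\[
(v_1,\dots,v_m)\mapsto\Xi\big(\chi(v_1),\dots,\chi(v_m)\big)
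\]
from the unit sphere of $\R^{2m}$ to $\R^{\hat n}$ is therefore continuous and takes different values at antipodal points. The Borsuk--Ulam theorem~\cite{Matousek} gives $\hat n\ge2m$.

For the second claim, take $\mathcal S_c=\{x^0\le x^m\}$ and $\mathcal S_d=\{x^0\ge x^m\}$. Then $T(p)=\{h_m\}$, the steady states are the $m$-periodic sequences, and $\A$ is homeomorphic to $[-1,1]^m$. As before $\Xi$ is injective, and the Borsuk--Ulam theorem gives $\hat n\ge m$.
\end{proof}

Consequently, for $\nu=1$, $q=2$ and fixed $\rho$, the worst-case minimal order of a solution of Problem~\ref{p:main} is
\[
\frac{2\log\gamma}{\log(1/\rho)}+O(1)\qquad\text{as }\gamma\to\infty .
\]
In particular, without a bound on the sensitivity there is no bound on the order that is independent of $n$.

\begin{theorem}\label{t:smooth}
For every $n\ge4$, there exists a system of order $n$ with an affine guard for which Problem~\ref{p:main} has a solution of order $12$, whereas every matching model with $\Psi$ of class $C^\infty$ has order at least $n-3$.
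\end{theorem}

\begin{proof}
Let $\I=[1,2]$, and let $\lambda_4,\dots,\lambda_n$ be the reciprocals of distinct odd primes. Denote the components of the state by $x^1,\dots,x^n$, and consider
\[
\begin{aligned}
\dot x^1&=u_c, & \dot x^2&=2x^1, & \dot x^3&=0, & \dot x^i&=0,\\
(x^1)^+&=-u_d, & (x^2)^+&=u_d, & (x^3)^+&=4(x^1-x^2), & (x^i)^+&=\lambda_ix^i+x^1,
\end{aligned}
\]
for $4\le i\le n$, with $y=\sum_{i\ge4}x^i$, $\mathcal S_c=\{x^1\le x^3\}$ and $\mathcal S_d=\{x^1\ge x^3\}$. The matrices $A_de^{A_c\delta}$ are triangular, with diagonal entries in $[0,1/3]$. Hence Assumption~\ref{a:stab} holds with some $\rho_0<1/2$.

After a flow of duration $1+a$ that follows a jump, $x^1=a$ and $x^2$ is the square of $a$. Thus $T(p)=\{1+4a(1-a)\}$, where $a=h_1-1$. With $\rho=1/2$, Assumptions~\ref{a:dwell} and~\ref{a:sens} hold with $q=1$ and $\gamma=8$. Theorem~\ref{t:dim} gives $\dim_B\A\le1+\log_210<4.5$, and Theorem~\ref{t:main} applies with $r=9$. This yields order $12$.

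The steady states correspond to the two-sided orbits $a_j=\delta_j-1$ of the logistic map $a\mapsto4a(1-a)$ on $[0,1]$. Choose one with $a_{-1}=1$, so that $a_j=0$ for $j\ge0$. Its output satisfies
\[
y_j=\sum_{i\ge4}c_i\lambda_i^j,\qquad c_i\ge1,\quad j\ge0 .
\]
A matching model has a steady-state solution with this domain and this output. For $j\ge0$ all dwell times equal one, so $\xi_j=\xi_\infty+F^j(\xi_0-\xi_\infty)$ for some $\xi_\infty$. Here $F=F_de^{F_c}$ has spectral radius smaller than one.

Fix $\varsigma\in(0,\min_i\lambda_i)$. Taylor's formula for $\Psi$ at $\xi_\infty$, to a sufficiently high order, gives
\[
y_j=\Psi(\xi_j)=\sum_\mu P_\mu(j)\mu^j+O(\varsigma^j)\qquad\text{as }j\to\infty .
\]
The sum is finite, the $P_\mu$ are polynomials, and each $\mu$ is a (possibly empty) product of non-zero eigenvalues of $F$. An exponential polynomial that is $O(\varsigma^j)$ has no term with base of modulus larger than $\varsigma$, since its generating function has no pole in the disc of radius $1/\varsigma$. Hence each $\lambda_i$ is one of the $\mu$. The $n-3$ rationally independent numbers $\log\lambda_i$ then lie in the rational span of the logarithms of the moduli of the non-zero eigenvalues of $F$. There are at most $\hat n$ of these, so $\hat n\ge n-3$.
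\end{proof}

\section{An example}\label{s:ex}

Consider a dissipative network under pulse-frequency modulation~\cite{GelChu}, with the constant generator of Section~\ref{s:lower}. The state consists of the network state $\eta\in\R^{n-2}$, a held sample $\mu$ and a clock $\vartheta$, with
\[
\dot\eta=A\eta,\quad\dot\mu=0,\quad\dot\vartheta=u_c,\qquad\qquad
\eta^+=\eta+b_0u_d,\quad\mu^+=c_0^\top\eta,\quad\vartheta^+=0 .
\]
The system flows when $\vartheta\le\varphi(\mu)$ and jumps when $\vartheta\ge\varphi(\mu)$, where $\varphi:\R\to[1,2]$ has Lipschitz constant $L$. Suppose that $A+A^\top\le-2I$, $|b_0|\le1$ and $|c_0|\le1$, and let $\|A\|$ be the Euclidean induced norm. The output is arbitrary.

With $\I=[1,2]$, Assumption~\ref{a:stab} holds with $\rho_0=e^{-1}$ in the norm $\max\{|\eta|,|\mu|,|\vartheta|\}$, and Assumption~\ref{a:dwell} is immediate. The pre-jump network state associated with a history satisfies
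\[
\eta(\delta\h)=e^{A\delta}\big(\eta(\h)+b_0\big),\qquad|\eta(\h)+b_0|\le\frac1{1-e^{-1}} .
\]
Therefore, with $\rho=1/2$,
\[
|\eta(\h)-\eta(\h')|\le\frac{\|A\|}{e-1}\sum_{k\ge1}e^{-(k-1)}|h_k-h_k'|\le4.5\,\|A\|\,D(p,p').
\]
Since $T(p)=\{\varphi(c_0^\top\eta(\h))\}$, Assumption~\ref{a:sens} holds with $q=1$ and $\gamma=4.5\,L\|A\|$.

If $L\|A\|\le10^2$, then $\dim_B\A<10$, and Theorem~\ref{t:main} gives a model of order $23$. If $L\|A\|\le10^4$, then $\dim_B\A<16.5$, and it gives a model of order $36$. These models are exact in steady state for any number of network states, and almost any choice of filter rates larger than $\log2$ can be used. No separation between fast and slow modes of $A$ has been assumed.

\section{Conclusion}\label{s:concl}

We have solved the moment matching problem for the direct interconnection of linear hybrid systems that trigger their own jumps, assuming a norm-preserving observable generator, uniform stability, dwell-time bounds and a bounded sensitivity of the jump times. All steady states are reproduced by one time-invariant model with a globally asymptotically stable steady-state set. Its order is set by the sensitivity and the decay rate rather than by the order of the system.

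Transients are not matched, and we have given no modulus of continuity for the output map and no bound on the cost of computing the model. It remains open whether the factor two in~\eqref{e:order} is necessary when $q=1$, and whether stability can be retained in Theorem~\ref{t:graze}.

\end{document}
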